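# Tight regret bounds for learning rotations deterministically

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic online algorithms that learn a rotation of $\mathbb R^n$ from $T$ pairs of unit vectors, with half the squared distance as the loss. Hazan, Kale and Warmuth left their optimal worst-case regret open, with bounds that place it between $T$ and $T+2\sqrt{nT}$. We show that for $T\ge 60000\,n^2$, every deterministic algorithm can be forced to have regret at least $T+\kappa n-4\sqrt n$, where
$$\kappa=\tfrac14\big(1+\sqrt2+\ln(1+\sqrt2)\big)\approx0.8239 .$$
This constant is optimal: for $n\ge3$ we give a deterministic algorithm with regret at most $T+\kappa n+O(n^{2/3}\log n)$ for all $T$. Shorter horizons have a different answer. The optimal regret is $\sqrt{T(T+\min\{T,n\})}$ up to an additive $O(\sqrt T)$, which is $T+(\frac12+o(1))n$ when $n\ll T\ll n^2$.

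**Keywords** Rotations · Online learning · Deterministic algorithms · Lower bounds · Minimax

## 1 Introduction

Fitting a rotation to pairs of directions is a classical estimation problem that goes back to Wahba (1966). Smith and Warmuth (2008) asked for online algorithms, and Arora (2009) proposed a deterministic one based on the matrix exponential. Hazan et al. (2016) gave a randomized algorithm with expected regret $\sqrt{nT}$ and showed that this rate is optimal for $T\ge n$.

Hazan et al. also proved that deterministic algorithms have worst-case regret at least $T$ (their Theorem 3), and that randomness can be removed by at most doubling the loss (their Theorem 4). The best rotation has loss at most $T$, so the optimal deterministic regret $V(n,T)$ satisfies
$$T\le V(n,T)\le T+2\sqrt{nT}.$$
They leave the value of $V(n,T)$ open in their Sect. 4, and we know of no later improvement of either bound. Related work includes the minimax algorithm for $n=2$ (Kotłowski and Warmuth 2011), bounds in terms of the loss of the best rotation (Nie 2015), and adaptive algorithms on the spectral norm ball (Jiang et al. 2026). Those guarantees use predictions from a convex set, which in our problem means randomization.

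In this paper we determine the leading term of $V(n,T)-T$ for large $n$ and $T$, except in a window where $T$ is of order $n^2$:

| Horizon | $V(n,T)$ | Theorems |
|---|---|---|
| $T\le n$ | $\sqrt2\,T+O(\sqrt T)$ | 3, 4 |
| $n\le T=o(n^2)$ | $\sqrt{T^2+nT}+o(n)$ | 3, 4 |
| $T\ge60000\,n^2$ | $T+\kappa n+O(n^{2/3}\log n)$ | 1, 2 |

Thus the lower bound $T$ can be raised by $(\kappa+o(1))n$ and no further. For fixed $n\ge3$, the excess over $T$ stays bounded as $T$ grows.

### 1.1 Technical contributions

We view the problem as a balancing game, in the spirit of Spencer (1977) and of the matrix version of Zouzias (2012). The learner proposes a rank one update of a matrix $S$. The adversary may alter the update at a quadratic price, and at the end it collects roughly the sum of the singular values of $S$.

The constant $\kappa$ arises as follows. A unit update can turn a column of length $\frac12$ into its negative. So a learner that keeps the singular values at $\frac12$ can absorb its own updates forever. By tilting these reversals slightly, however, the adversary can raise another singular value $\sigma$ at the marginal price $\sigma-\frac1{4\sigma}$. This is profitable until the price reaches one, and the total profit is $\kappa$ per dimension.

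We show that the adversary can obtain this profit against every learner, and that one learner concedes essentially no more. Both proofs rest on Weyl's inequalities. Both use a potential that is, on the relevant range, the squared Frobenius norm minus a log-determinant, with suitable weights.

On shorter horizons the learner does better by storing its updates in a single row of $S$, at cost $\sqrt T$. This explains the change at $T\asymp n^2$. Our lower bound for that range adapts the orthogonal moves of Abernethy et al. (2008) to matrices.

### 1.2 Outline of paper

Section 2 states the problem and the facts about singular values that we need. Section 3 gives the algorithm for long horizons and the matching lower bound. Section 4 treats short horizons, and Sect. 5 lists open problems. The Appendix proves a lemma on block triangular matrices.

## 2 Preliminaries and problem statement

### 2.1 Notation

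We assume $n\ge2$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, their sum is $\|\cdot\|_*$, and $\|\cdot\|_F$ is the Frobenius norm. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute.

For $b>0$ define
$$\psi_b(\sigma)=\int_0^\sigma (t^2-b^2)_+\,\frac{dt}{t}.$$
This function vanishes for $\sigma\le b$ and equals $\frac12(\sigma^2-b^2)-b^2\ln(\sigma/b)$ for $\sigma\ge b$. It is a convex function of $\sigma^2$, and
$$\psi_b(\sigma)\le\min\{\tfrac12\sigma^2,\ (\sigma-b)_+^2\}.\tag{1}$$
The function $\sigma-\psi_{1/2}(\sigma)$ is maximized at $\sigma_*=(1+\sqrt2)/2$, the positive root of $\sigma^2-\frac14=\sigma$. Its maximum is $\kappa$.

### 2.2 The deterministic online problem

In trial $t=1,\dots,T$:

1. The learner receives a unit vector $x_t$.
2. It predicts a unit vector $\hat y_t$, as a function of $x_t$ and the past examples.
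3. It receives a unit vector $y_t$ and incurs loss $\frac12\|y_t-\hat y_t\|^2=1-y_t^\top\hat y_t$.

The regret is the total loss minus $\min_{R\in\mathcal{SO}(n)}\sum_t\frac12\|y_t-Rx_t\|^2$. We let $V(n,T)$ be the infimum of the worst-case regret over all such learners. A deterministic learner can be simulated in advance, so an adversary that reacts to $\hat y_t$ still produces a fixed sequence of examples.

Put
$$S=\sum_t y_tx_t^\top,\qquad h(S)=\max_{R\in\mathcal{SO}(n)}\langle R,S\rangle,\qquad q_t=\tfrac12\|y_t+\hat y_t\|^2 .$$
Then
$$\mathrm{Regret}_T=h(S)-\sum_t y_t^\top\hat y_t=T+h(S)-\sum_t q_t.\tag{2}$$
We call $q_t$ the adversary's *payment*. The reply $y_t=-\hat y_t$ is free.

### 2.3 Two facts about singular values

The first fact is the solution of Wahba's problem (Hazan et al. 2016, Lemma 2).

**Lemma 1** *For every $S$, $h(S)=\sigma_1+\dots+\sigma_{n-1}\pm\sigma_n$ for one choice of the sign. In particular, $\sum_{i\le n-2}\sigma_i\le h(S)\le\|S\|_*$.*

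Call $f$ *convex in $\ln\sigma$* if $r\mapsto f(e^r)$ is convex. For differentiable $f$ this means that $\sigma f'(\sigma)$ is nondecreasing. The second fact follows from Weyl (1949), as shown in the Appendix.

**Lemma 2** *Let $M=\begin{pmatrix}M_1&0\\ *&M_2\end{pmatrix}$ be an $n\times n$ matrix with square diagonal blocks. Let $\tau_1\ge\dots\ge\tau_n$ be the singular values of $M_1$ and $M_2$ taken together, and let $f$ be convex in $\ln\sigma$.*

*(a) If $M$ is invertible, then $\sum_i f(\sigma_i(M))\ge\sum_i f(\tau_i)$.*

*(b) If $f$ is continuous and nondecreasing on $[0,\infty)$, then $\sum_{i\le k}f(\sigma_i(M))\ge\sum_{i\le k}f(\tau_i)$ for all $k$.*

## 3 The deterministic algorithm and main theorems

### 3.1 The algorithm

Algorithm 1 requires $n\ge3$ and has a parameter $\delta\in(0,\frac18]$. It represents $S$, up to corrections, as $W-D$. The matrix $W$ is invertible, and $D$ is nonzero only in its first three rows. Each trial determines a unit vector $u$, and within that trial we decompose any vector as $a=a_0u+a'$ with $a'\perp u$.

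**Algorithm 1** Flip and Fill

Start with $W=\delta I$ and $D=0$. In each trial:

1. Receive $x$. Set $s=Wx$, $\ \bar s=s/\max\{1,\|s\|\}$ and $u=W^{-\top}x/\|W^{-\top}x\|$.
2. If $\|s\|\ge\frac35$, set $\beta=0$ (a *clear* trial). Otherwise let
$$\beta^\circ=\sqrt{1-\|s'\|^2}-s_0,\qquad \beta^+=\tfrac12\big(s_0+\tfrac12\big).$$
   - If $s_0\ge\frac12-\delta$ or $\beta^\circ\le\beta^+$, set $\beta=\beta^\circ$ (a *flip* trial).
   - Otherwise set $\beta=\beta^+$ (a *fill* trial).
3. Let $z=\bar s+\beta u$. Choose $d\in\operatorname{span}(e_1,e_2,e_3)$ orthogonal to $u$ and $s$, with $\|d\|^2=1-\|z\|^2$ and $d^\top Dx\le0$. Predict $\hat y=z+d$.
4. Receive $y$ and let $c=\bar s+y+d$. If $|c_0|<\delta$, obtain $\tilde c$ from $c$ by replacing $c_0$ with the nearer of $\pm\delta$. Otherwise let $\tilde c=c$.
5. Update $W\leftarrow W+(\tilde c-s)x^\top$ and $D\leftarrow D+dx^\top$.

Replacing $s$ by $\bar s$ is the lazy projection of Hazan et al. (2016). The sign of $d$ is chosen by the usual greedy rule for Euclidean vector balancing.

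The row vector $u^\top W$ is a positive multiple of $x^\top$. Take an orthonormal input basis starting with $x$ and an orthonormal output basis starting with $u$. In these bases the update is
$$\begin{pmatrix}s_0&0\\ s'&B\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}\tilde c_0&0\\ c'&B\end{pmatrix},\qquad s_0>0.\tag{3}$$
So $W$ stays invertible. Maintaining $W^{-1}$ by the Sherman–Morrison formula gives $O(n^2)$ arithmetic operations per trial.

Step 3 is well defined. In a clear trial $\|z\|=\|\bar s\|\le1$. In the other trials $0\le\beta\le\beta^\circ$ and $\|s+\beta^\circ u\|=1$. Hence $\|z\|\le1$, and $d=0$ in flip trials. The triangle inequality also gives $\beta^\circ\ge\frac25$, so $\beta\ge\frac14$ in flip and fill trials.

Finally, $c+\beta u=y+\hat y$ and $d\perp u$. Therefore
$$q=\tfrac12(c_0+\beta)^2+\tfrac12\|c'\|^2,\qquad c_0=\bar s_0+y_0.\tag{4}$$

### 3.2 Analysis and upper bound

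We use two potentials,
$$\Phi(W)=\sum_i\psi(\sigma_i(W)),\qquad \Xi(W)=\sum_i\xi(\sigma_i(W)),$$
where $\psi=\psi_{1/2+\delta}$ and
$$\xi(\sigma)=\begin{cases}\frac14\sigma^2-\frac16\ln(3\sigma)&\text{if }0<\sigma\le\frac13,\\[2pt] (\sigma-\frac12)^2&\text{if }\sigma\ge\frac13.\end{cases}$$
The first potential determines the constant $\kappa$. The second limits the growth of $D$. We write $\Delta$ for the change in one trial.

The function $\xi$ is nonnegative and continuously differentiable, and $\sigma\xi'(\sigma)$ equals $\frac12\sigma^2-\frac16$ and $2\sigma^2-\sigma$ on its two pieces. It follows that $\sigma^2-\xi$ and $\xi-\frac14\sigma^2$ are convex in $\ln\sigma$. The same is true of $\frac12\sigma^2-\psi$, by the definition of $\psi$.

**Lemma 3** *In every trial, $\Delta\Phi\le q-\psi(\|s\|)$.*

*Proof* Apply Lemma 2(a) with $f=\frac12\sigma^2-\psi$ to the new matrix in (3). Since $\psi(|\tilde c_0|)=\psi(|c_0|)$, the new potential is at most
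$$\Phi(B)+\psi(|c_0|)+\tfrac12\|c'\|^2 .$$
For the old matrix, $W^\top W$ has diagonal blocks $\|s\|^2$ and $B^\top B$. The eigenvalues of a symmetric matrix majorize those of its block diagonal part, and $\psi$ is convex in $\sigma^2$. So the old potential is at least $\Phi(B)+\psi(\|s\|)$.

By (4) it remains to show that $\psi(|c_0|)\le\frac12(c_0+\beta)^2$. This follows from (1) if $\beta=0$, if $c_0\ge0$, or if $|c_0|\le\frac12+\delta$.

In the remaining case the trial is not a clear trial, and $s_0-1\le c_0<-\frac12-\delta$. Then $s_0<\frac12-\delta$, so $\beta\le\beta^+$. Put $a=|c_0|-\frac12$. We have $a\le\frac12-s_0=2(\frac12-\beta^+)$, and hence $|c_0|-\beta\ge\frac32a$. Thus $\frac12(c_0+\beta)^2\ge a^2\ge\psi(|c_0|)$. □

Let $\Lambda=\ln(1/\delta)$, and let $r=\|s-\bar s\|+\|c-\tilde c\|$ be the size of the corrections in a trial.

**Lemma 4** *There is an absolute constant $C\ge1$ such that $\Delta\Xi\le C\Lambda$ in clear trials, and in all other trials*
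$$\Delta\Xi\le C\Lambda q-\frac{\delta}{24}\|d\|^2\qquad\text{and}\qquad r\le C\delta q .$$

*Proof* Apply Lemma 2(a) to the new matrix with $f=\sigma^2-\xi$, and to the old one with $f=\xi-\frac14\sigma^2$. Since $\|c'\|^2\le2q$, this gives
$$\Delta\Xi\le\xi(|\tilde c_0|)-\xi(s_0)-\tfrac14\|s'\|^2+2q.\tag{5}$$
For $\sigma\ge\delta$ we have $\xi(\sigma)\le7\Lambda(\sigma-\frac12)^2$. Since $|c_0|\le2$,
$$\xi(|\tilde c_0|)\le7\Lambda\big(|c_0|-\tfrac12\big)^2\le16\Lambda.\tag{6}$$
As $q\le2$, this settles clear trials.

In the other trials $\bar s=s$ and $\beta\ge\frac14$. If $r>0$, then $|c_0|<\frac18$, and (4) gives $q\ge\frac1{128}$. So $r\le128\,\delta q$.

*Flip trials.* Here $d=0$. Also $s_0\ge\frac13$, since otherwise $s_0<\frac12-\delta$ and $\beta^\circ\ge\frac45-\frac13>\frac5{12}\ge\beta^+$.

If $c_0>-\frac13$, then $c_0+\beta>\frac1{15}$ and $q>\frac1{450}$, so (5) and (6) suffice. If $c_0\le-\frac13$, then $\tilde c=c$ and $|c_0|=-s_0-y_0$. Both $|c_0|$ and $s_0$ lie on the quadratic piece of $\xi$, so
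$$\xi(|c_0|)-\xi(s_0)=(s_0-|c_0|)(1+y_0)\le\tfrac4{15}(1+y_0).$$
We have $\hat y_0=\sqrt{1-\|s'\|^2}\ge\frac45$, and hence $1-\hat y_0\le\frac59\|s'\|^2$. Therefore
$$1+y_0=\tfrac12\|y+u\|^2\le\tfrac32\|y+\hat y\|^2+\tfrac34\|u-\hat y\|^2\le3q+\tfrac56\|s'\|^2 .$$
Since $\frac4{15}\cdot\frac56<\frac14$, inequality (5) gives $\Delta\Xi\le3q$.

*Fill trials.* Put $g=\frac12-s_0\in(\delta,\frac12)$, so that $\beta=\frac12-\frac g2$. Then $\|d\|^2\le1-(1-\frac32g)^2\le3g$, and so $\frac\delta{24}\|d\|^2\le\frac18g^2$. By (5) it suffices to prove
$$\xi(|\tilde c_0|)-\xi(s_0)+\tfrac18g^2\le130\Lambda q.\tag{7}$$

Suppose first that $|c_0+\beta|\le\frac g4$. Then $\frac18\le s_0+\frac g4\le|c_0|\le\frac12$, and $\tilde c=c$. On $(0,\frac12]$ we have $\xi'(\sigma)\le-\frac23(\frac12-\sigma)$. So $\xi$ decreases there, with slope at most $-\frac g2$ on $[s_0,s_0+\frac g4]$. The left side of (7) is therefore at most zero.

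Otherwise $g^2\le32q$ by (4), and
$$\big||c_0|-\tfrac12\big|\le|c_0+\beta|+\tfrac g2\le3|c_0+\beta| .$$
By (6), the left side of (7) is at most $126\Lambda q+4q$. □

**Theorem 1** *There is an absolute constant $\delta_0>0$ with the following property. For $n\ge3$, Algorithm 1 with $\delta=\min\{\delta_0,n^{-1/3}\}$ satisfies, for every $T$ and every sequence of $T$ examples,*
$$\mathrm{Regret}_T\le T+\kappa n+O(n^{2/3}\log n).$$

*Proof* Let $\varepsilon=2C\delta\Lambda$, and define
$$\Theta=(1-\varepsilon)\Phi+\delta\,\Xi,\qquad \kappa'=\max_{\sigma\ge0}\big(\sigma-(1-\varepsilon)\psi(\sigma)\big).$$
For small $\delta$ the maximum is attained in $[0,2]$, where $(1-\varepsilon)\psi$ differs from $\psi_{1/2}$ by $O(\delta\Lambda)$. So $\kappa'=\kappa+O(\delta\Lambda)$.

We claim that in every trial
$$\Delta\Theta+r+\frac{\delta^2}{24}\|d\|^2\le q.\tag{8}$$
For flip and fill trials this follows from Lemmas 3 and 4 and the choice of $\varepsilon$. In a clear trial $r\le(\|s\|-1)_++\delta$, so the left side of (8) is at most
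$$q-\big[(1-\varepsilon)\psi(\|s\|)-(\|s\|-1)_+\big]+O(\delta\Lambda).$$
The bracket is at least $\min\{(1-\varepsilon)\psi(\frac35),\,1-\kappa'\}$. This has a positive limit as $\delta\to0$, because $\kappa<1$. Hence (8) holds if $\delta_0$ is small enough.

Let $Z=\sum_t\|d_t\|^2$. The condition $d^\top Dx\le0$ gives $\|D\|_F^2\le Z$ at the end. Since $D$ has rank at most three, $\|D\|_*\le\sqrt{3Z}$. Multiplying the identity
$$y=(\tilde c-s)-d+(s-\bar s)+(c-\tilde c)$$
by $x^\top$ and summing over the trials, we get
$$\|S\|_*\le\|W\|_*+\delta n+\sqrt{3Z}+\sum_tr_t .$$
Now (2), Lemma 1 and (8) give
$$\begin{aligned}\mathrm{Regret}_T-T&\le\big(\|W\|_*-\Theta(W)\big)+\Theta(\delta I)+\delta n+\Big(\sqrt{3Z}-\frac{\delta^2Z}{24}\Big)\\ &\le\kappa'n+O(\delta\Lambda n)+18\,\delta^{-2}.\end{aligned}$$
The choice of $\delta$ completes the proof. □

### 3.3 Lower bound on the regret

We now show that no deterministic algorithm achieves a smaller constant.

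**Theorem 2** *For $n\ge2$ and $T\ge60000\,n^2$, every deterministic algorithm has regret at least $T+\kappa n-4\sqrt n$ on some sequence of $T$ examples.*

The adversary works with the sum $S$ of the examples so far and its singular values $\sigma_i$. Define
$$N=\sum_{i<n}\sigma_i^2,\qquad X=\sqrt{N+n},\qquad \alpha=\min\Big\{\frac{X}{1000\,n},\frac1{100}\Big\}.$$
Let $b^2=\frac14-3\alpha$ and $p=\sigma_{n-1}^2$. Let $\rho=\sqrt{\alpha(1-b^2/p)}$ if $p>b^2$, and $\rho=0$ otherwise. We call $S$ *finished* if $p\ge\sigma_*^2-\alpha$.

In each trial, fix a singular value decomposition of $S$. The instance $x$ is the last right singular vector. Let $u$ and $v$ be the left singular vectors for $\sigma_n$ and $\sigma_{n-1}$, and write the prediction as $\hat y=a_0u+a_1v+a''$ with $a''\perp u,v$. The type of the trial is the first of the following that applies.

1. $S$ is finished.
2. $a_0^2\le1-\alpha$.
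3. $|\sigma_n-a_0|<\frac12-\alpha$.
4. None of the above.

The adversary replies $y=-\hat y$, except in a trial of type 4 with $|a_1|<\rho$. In that case it replies
$$y=-(\tilde a_0u+\tilde a_1v+a''),\qquad |\tilde a_1|=\rho,\quad \tilde a_0^2+\tilde a_1^2=a_0^2+a_1^2,$$
with signs chosen so that $\tilde a_0a_0\ge0$ and $\tilde a_1a_1\ge0$.

We account for the payments with the function
$$f_\alpha(\sigma)=(1+\alpha)\int_0^\sigma\big(\min\{t,\sigma_*\}^2-\tfrac14+3\alpha\big)_+\,\frac{dt}t .$$
It is convex in $\ln\sigma$ and nondecreasing in both $\sigma$ and $\alpha$.

**Lemma 5** *Against any deterministic algorithm the following hold.*

*(a) The values $\sigma_1,\dots,\sigma_{n-1}$, and hence $N$ and $\alpha$, never decrease.*

*(b) A trial of type 2 or 4 increases $N$ by at least $\alpha$. No two consecutive trials have type 3.*

*(c) At all times, the total payment so far is at most $\sum_{i<n}f_\alpha(\sigma_i)$.*

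*Proof* Write $c=\sigma_nu+y=c_0u+c_1v+c''$. In the bases of singular vectors, the new matrix is
$$\begin{pmatrix}c_0&0&0\\ c_1&\sqrt p&0\\ c''&0&\operatorname{diag}(\sigma_{n-2},\dots,\sigma_1)\end{pmatrix}.\tag{9}$$
Deleting its first column leaves a matrix with singular values $\sigma_1,\dots,\sigma_{n-1}$. This proves (a).

The first row of (9) shows that the new smallest singular value is at most $|c_0|$. So $N$ increases by at least $\|c\|^2-c_0^2$. In a trial of type 2 this equals $1-a_0^2\ge\alpha$.

After a trial of type 3 we have $\sigma_n<\frac12$. If the next trial is not of type 1 or 2, then $|a_0|>1-\alpha$ in that trial. Hence $|\sigma_n-a_0|>\frac12-\alpha$, and the trial has type 4.

Now consider a trial of type 4. If the adversary alters the reply, then $a_0^2,\tilde a_0^2\ge1-2\alpha$, and so
$$|\tilde a_0-a_0|=\frac{\rho^2-a_1^2}{|a_0|+|\tilde a_0|}\le\rho^2\le\alpha,\qquad|\tilde a_1-a_1|\le\rho .$$
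Whether or not the reply is altered, we therefore have
$$q\le\tfrac12(1+\alpha)\rho^2,\qquad c_1^2\ge\rho^2,\qquad c_0^2\ge(\tfrac12-2\alpha)^2\ge b^2+\alpha .$$
These bounds imply
$$\frac{c_0^2}{p+\alpha}+\frac{c_1^2}{\alpha}\ge1.\tag{10}$$
Indeed, if $p\le b^2$, the first term alone is at least one. Otherwise the two terms are at least $b^2/p$ and $1-b^2/p$.

Let $M_1$ be the upper left $2\times2$ block of (9). By (10),
$$\det\big((p+\alpha)I-M_1M_1^\top\big)=\alpha(p+\alpha)\Big(1-\frac{c_0^2}{p+\alpha}-\frac{c_1^2}\alpha\Big)\le0 .$$
So $M_1$ has a singular value of at least $\sqrt{p+\alpha}$. For every $f$ as in Lemma 2(b), the sum $\sum_{i<n}f(\sigma_i)$ therefore increases by at least $f(\sqrt{p+\alpha})-f(\sqrt p)$.

Taking $f(\sigma)=\sigma^2$ completes (b). For $f=f_\alpha$ we use $p+\alpha<\sigma_*^2$, and find that the increase is at least
$$(1+\alpha)\int_p^{p+\alpha}\frac{(w-b^2)_+}{2w}\,dw\ \ge\ \tfrac12(1+\alpha)\rho^2\ \ge\ q .$$
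Trials of the other types are free, and by (a) they do not decrease the sum. Updating $\alpha$ does not decrease it either. This proves (c). □

*Proof of Theorem 2* For $n\le16$ we have $\kappa n-4\sqrt n<0$, so the known lower bound $T$ suffices. Assume $n\ge17$ and run the adversary above.

We first estimate $\sigma-f_\alpha(\sigma)$. Since $\sigma_*^2-\frac14=\sigma_*$, we have $0\le f_0'\le1$. So $\sigma-f_0(\sigma)$ is nonnegative, nondecreasing and 1-Lipschitz, and it equals $\kappa$ at $\sigma_*$.

The difference $f_\alpha'(t)-f_0'(t)$ vanishes for $t\le0.4$ and is at most $5\alpha/t$ elsewhere. Hence $f_\alpha\le f_0+12\alpha$ on $[0,4]$, and $f_\alpha'\le\frac12$ on $[4,\infty)$.

Let $\chi=1$ if the final $S$ is finished, and $\chi=0$ otherwise. If $\chi=1$, then $\sigma_i\ge\sigma_*-\alpha$ for all $i<n$. In both cases the final values satisfy
$$\sigma_i-f_\alpha(\sigma_i)\ge\chi\kappa-13\alpha+\tfrac12(\sigma_i-4)_+\qquad(i<n).$$

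The triangle inequality gives $\sum_{i<n}(\sigma_i-4)_+\ge\sqrt N-4\sqrt n$. We also have
$$\sigma_{n-1}\le\sqrt{N/(n-1)}\le\tfrac14\sqrt N,\qquad \sqrt N\ge X-\sqrt n,\qquad \alpha n\le X/1000 .$$
By (2), Lemma 1 and Lemma 5(c),
$$\begin{aligned}\mathrm{Regret}_T-T&\ge\sum_{i<n}\big(\sigma_i-f_\alpha(\sigma_i)\big)-\sigma_{n-1}\\ &\ge\chi\kappa(n-1)+\tfrac15X-\tfrac94\sqrt n .\end{aligned}\tag{11}$$
If $\chi=1$, the theorem follows.

If $\chi=0$, then by Lemma 5(a) no trial had type 1. As long as $X\le10n$, Lemma 5(b) shows that any two consecutive trials increase $X^2$ by at least $X/(1000n)$. They therefore increase $X$ by at least $1/(3000n)$. After $60000\,n^2$ trials we have $X\ge10n$, and (11) is at least $2n-\frac94\sqrt n$. □

## 4 Learning when the horizon is short

The constant $60000$ has not been optimized, but a horizon of order $n^2$ is necessary in Theorem 2. Throughout this section, $m=\min\{T,n\}$.

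**Theorem 3** *For all $n\ge2$ and $T\ge1$, $\ V(n,T)\le\sqrt{T(T+m)}+\sqrt T$.*

*Proof* We use the Lazy Projection GD algorithm of Hazan et al. (2016) with rectangular matrices. It starts at $W_0=0$. In trial $t$ it projects $W_{t-1}$ in Frobenius norm onto $\{W:\|Wx_t\|\le1\}$, obtaining $\bar W_t$, and outputs $z_t=\bar W_tx_t$. Given a label $a_t$, it sets $W_t=\bar W_t+\eta a_tx_t^\top$.

If $U$ has spectral norm at most one, the projection does not increase the distance to $U$. Expanding $\|W_t-U\|_F^2$ and summing over the trials gives
$$\sum_ta_t^\top(Ux_t-z_t)\le\frac{\|U\|_F^2}{2\eta}+\frac\eta2\sum_t\|a_t\|^2.\tag{12}$$

Split $y_t=(w_t,y_t')\in\mathbb R\times\mathbb R^{n-1}$. Run one copy on the labels $w_t$ with learning rate $1/\sqrt T$, and call its output $\zeta_t$. Run a second copy on the labels $y_t'$ with learning rate $\eta$, and call its output $z_t$. Predict
$$\hat y_t=\big(\pm\sqrt{1-\|z_t\|^2},\ z_t\big),$$
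using the sign of $\zeta_t$ (either sign if $\zeta_t=0$).

The first coordinate of $\hat y_t$ differs from $\zeta_t$ by at most one. Applying (12) to the first row of the best rotation, we see that this coordinate contributes at most $\sqrt T+\sum_t|w_t|$ to the regret.

If $T\le n$, take $\eta=0$, so that $z_t=0$. The regret is then at most
$$\sqrt T+\sum_t\big(|w_t|+\|y_t'\|\big)\le\sqrt T+\sqrt2\,T .$$
If $T>n$, apply (12) to the other rows as well. The regret is at most
$$\sqrt T+\frac n{2\eta}+\sum_t\Big(\frac\eta2(1-w_t^2)+|w_t|\Big)\le\sqrt T+\frac{n+T}{2\eta}+\frac{\eta T}2 .$$
Now choose $\eta=\sqrt{1+n/T}$. □

The lower bound packs rank one matrices below a projection while avoiding one direction in each step. It keeps few directions partly filled, as in the construction of tight frames by Casazza et al. (2011).

**Theorem 4** *For all $n\ge2$ and $T\ge1$, $\ V(n,T)\ge\sqrt{T(T+m)}-2$.*

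*Proof* For $n\le4$ the claimed bound is at most $T$. So let $n\ge5$ and $\gamma^2=\min\{1,(n-4)/T\}$. Let $P$ be an orthogonal projection of rank $n-2$.

The adversary builds matrices $M_t$, starting from $M_0=0$. In trial $t$ it presents a unit vector $x_t\in\ker M_{t-1}$. Given $\hat y_t$, it chooses a unit vector $v_t\perp\hat y_t$ in the range of $P$. It then draws an independent uniform sign $\epsilon_t$ and sets
$$y_t=\frac{\gamma\epsilon_tv_t-\hat y_t}{\sqrt{1+\gamma^2}},\qquad M_t=M_{t-1}+\gamma\epsilon_tv_tx_t^\top .$$
Each $M_t$ has rank at most $n-2$, so the next instance exists. Since $M_{t-1}x_t=0$, the matrix $K_t=P-M_tM_t^\top$ satisfies $K_t=K_{t-1}-\gamma^2v_tv_t^\top$.

Call an eigenvalue *small* if it lies in $(0,\gamma^2)$, and *large* if it is at least $\gamma^2$. We show by induction that $v_t$ can be chosen so that $K_t$ is positive semidefinite and has at most two small eigenvalues.

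The eigenvalues of $K=K_{t-1}$ are at most one, and
$$\operatorname{tr}K=n-2-(t-1)\gamma^2\ge2+\gamma^2\ge1+2\gamma^2 .$$
So $K$ has at least two large eigenvalues. Their eigenvectors span a space that contains a unit vector $v^+\perp\hat y_t$. Put $Q(v)=\gamma^2v^\top K^\dagger v$, where $K^\dagger$ is the pseudoinverse. Then $Q(v^+)\le1$.

If $K$ has at most one small eigenvalue, take $v_t=v^+$. Otherwise the eigenvectors of the two small eigenvalues span a plane that contains a unit vector $v^-\perp\hat y_t$, and $Q(v^-)>1$. In this case take a unit vector $v_t\in\operatorname{span}(v^+,v^-)$ with $Q(v_t)=1$.

In both cases $v_t$ lies in the range of $K$ and $Q(v_t)\le1$, so $K_t$ is positive semidefinite. By interlacing, the number of large eigenvalues drops by at most one. The rank does not increase, and in the second case it drops by one. This completes the induction.

Thus $M_T$ has spectral norm at most one and rank at most $n-2$. Von Neumann's trace inequality and Lemma 1 give
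$$\langle M_T,S\rangle\le\sum_{i\le n-2}\sigma_i(S)\le h(S).$$
The sequence $M_t$ is a martingale, and $M_tx_t=\gamma\epsilon_tv_t$. By (2),
$$\begin{aligned}\mathrm E[\mathrm{Regret}_T]&\ge\sum_t\mathrm E\big[y_t^\top(M_Tx_t-\hat y_t)\big]\\ &=\sum_t\mathrm E\big[y_t^\top(\gamma\epsilon_tv_t-\hat y_t)\big]=T\sqrt{1+\gamma^2}.\end{aligned}$$
Some choice of signs therefore gives regret at least $\sqrt{T(T+\min\{T,n-4\})}$, which is at least $\sqrt{T(T+m)}-2$. □

## 5 Conclusions

For large $n$, the optimal deterministic regret exceeds $T$ by about $n/2$ when $n\ll T\ll n^2$, and by about $0.8239\,n$ when $T\ge60000\,n^2$. The lower bounds hold even though the learner sees $x_t$ before it predicts. They therefore also apply to deterministic algorithms that commit to a rotation first.

We have not determined how the constant passes from $\frac12$ to $\kappa$. Theorem 3 shows that the limit $\kappa$ cannot be reached while $T/n^2$ stays below $(\kappa-\frac12)^2\approx0.105$ by a fixed margin. It would be interesting to find $(V(n,T)-T)/n$ as a function of $T/n^2$ in this window. The lower order term for long horizons is also open: we only know that it lies between $-4\sqrt n$ and $O(n^{2/3}\log n)$.

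## Appendix: Singular values of block triangular matrices

*Proof of Lemma 2* Take singular value decompositions of $M_1$ and $M_2$, and multiply $M$ on both sides by the corresponding block diagonal orthogonal matrices. The result has the same singular values as $M$. It is lower triangular with the $\tau_i$ on its diagonal, so the $\tau_i$ are its eigenvalues.

Weyl's inequalities (Weyl 1949) compare the moduli of the eigenvalues of a square matrix with its singular values. Here they state that
$$\prod_{i\le k}\tau_i\le\prod_{i\le k}\sigma_i(M)\qquad(1\le k\le n),$$
with equality for $k=n$. If $M$ is invertible, the vector $(\ln\sigma_i(M))$ therefore majorizes $(\ln\tau_i)$. Both claims follow from the standard inequalities for convex, and for increasing convex, functions under majorization (Bhatia 1997, Chap. II). Part (b) extends to singular $M$ by perturbing the diagonal blocks and using continuity. □
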